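# Bayesian Prediction Needs Nearly as Much Data as Private Learning, and No Input-Independent Prior Can Replace a Cold Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The cold posterior effect (CPE) is usually read as a sign that the prior or the likelihood was badly chosen. We prove that in basic, well-specified classification problems no choice of either can match a cold posterior, as long as the prior does not depend on the inputs.

For every class of classifiers observed through label noise, the distribution-free sample complexity of exact Bayesian prediction under log-loss equals that of pure differentially private learning, up to a logarithmic factor. The lower bound covers every likelihood and every proper or improper prior, even if both are tuned to the sample size. Cold posteriors need only a number of examples proportional to the VC dimension.

For one-hidden-layer threshold networks with $W$ weights and $d$ inputs of $b$ bits, the optimal sample complexity at inverse temperature $\lambda\ge1$ is $\tilde\Theta(W(1+bd/\lambda))$. A similar separation holds for linear classifiers with Gaussian inputs. Finally, for every $\lambda>1$ there is a well-specified problem in which cooling reduces the cumulative excess loss of the best Bayesian model by a factor arbitrarily close to $\lambda$.

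## 1 Introduction

Bayesian neural networks often predict better when the likelihood is raised to a power $\lambda=1/T>1$ (Wenzel et al., 2020). Bayes' rule is optimal when its assumptions hold, so most work on the CPE looks for the assumption at fault.

One line of work examines the prior (Fortuin et al., 2022; Cheng et al., 2026). A second examines the likelihood, especially under data curation and augmentation (Aitchison, 2021; Izmailov et al., 2021; Kapoor et al., 2022). A third examines approximate inference (Odgers et al., 2026). These explanations suggest that a good enough Bayesian model, computed exactly, would make cooling unnecessary.

Zhang (2024, Chapter 2), extending Zeno et al. (2021), supports this view with an identity. The tempered posterior is the ordinary posterior for

$$
q(y\mid x,\theta)\propto p(y\mid x,\theta)^\lambda,
\qquad
q(\theta\mid \mathbf X)\propto p(\theta)\prod_{x\in\mathbf X}\sum_y p(y\mid x,\theta)^\lambda, \tag{1}
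$$

where $\mathbf X$ denotes the training inputs. Cooling is then interpreted as a fully Bayesian remedy for underfitting.

Two features of (1) leave the matter open. The new prior depends on the training inputs, as do the confident priors of Marek et al. (2024). Also, the cold *predictor* averages the old likelihood $p$, whereas the Bayesian model (1) would average $q$. We therefore ask whether an ordinary Bayesian model, with one likelihood and a prior fixed in advance, can always predict as well as a cold posterior.

It cannot. In a Bayesian model, the probability given to a label is also the factor by which that label changes the marginal likelihood. A predictor with moderate log-loss can therefore move away from its prior only slowly. We show that it is nearly as constrained as a differentially private learner. Cooling relaxes the constraint by a factor $\lambda$.

**Contributions.** **(i)** In Section 3 we prove a trade-off between sample size, temperature and log-loss for all priors and likelihoods. It characterizes the sample complexity of Bayesian prediction. **(ii)** In Section 4 we determine, up to logarithms, the sample complexity at every $\lambda\ge1$ for threshold networks, and we obtain a separation for Gaussian inputs. **(iii)** In Section 5 we show that every $\lambda>1$ can beat all Bayesian models.

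## 2 Background

### 2.1 Notation and assumptions

Labels lie in $\{\pm1\}$. An *instance* $(h,P)$ consists of a classifier $h:\mathcal X\to\{\pm1\}$ and an input distribution $P$. Under the data distribution $\nu_{h,P}$, we draw $X\sim P$ and set $Y=h(X)$ with probability $3/4$ and $Y=-h(X)$ otherwise. The *correct likelihood* for a classifier $f$ is

$$
p(y\mid x,f)=\tfrac12+\tfrac14\,y f(x).
$$

The smallest achievable log-loss is $H=\frac14\ln4+\frac34\ln\frac43$. A coin flip has loss $\ln 2$, and we put $I=\ln2-H\approx0.131$.

An instance *of a class* $\mathcal H$ has $h\in\mathcal H$ and arbitrary $P$. We write $\langle h,f\rangle_P=\mathbb E_P[h(X)f(X)]$ and set $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive constants that depend only on their subscripts.

### 2.2 (Tempered) Bayesian prediction

**Definition 1.** A *Bayesian model* consists of a measurable space $\Theta$, a $\sigma$-finite prior $\pi$ on $\Theta$, and a measurable likelihood $q(y\mid x,\theta)$ that is a probability distribution in $y$. It may depend on $\mathcal H$, on the sample size $n$ and on $\lambda$. It may not depend on the instance or on the data.

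For a sample $D$ and $\lambda>0$, let $q(D\mid\theta)=\prod_{(x,y)\in D}q(y\mid x,\theta)$ and

$$
Z(D)=\int q(D\mid\theta)^\lambda\,d\pi,\qquad
d\rho_D=\frac{q(D\mid\theta)^\lambda}{Z(D)}\,d\pi,\qquad
\hat p(y\mid x,D)=\int q(y\mid x,\theta)\,d\rho_D .
$$

If $Z(D)\in\{0,\infty\}$, the posterior is undefined and we set $\hat p=0$. Ordinary Bayesian prediction is the case $\lambda=1$. The definition includes Gaussian process classifiers, hierarchical priors, learned noise levels, networks of any architecture, and tempering of the prior.

For $D\sim\nu^n$ and an independent $(X,Y)\sim\nu$, the *expected Bayes loss* and the *accuracy* are

$$
B_n(\nu)=\mathbb E[-\ln\hat p(Y\mid X,D)],\qquad A_n(\nu)=\mathbb E[\hat p(Y\mid X,D)].
$$

Thus $A_n$ is the probability that a label drawn from the predictive distribution is right. Jensen's inequality gives $A_n\ge e^{-B_n}$, so

$$
B_n\le\ln2-2\gamma\quad\Longrightarrow\quad A_n\ge\tfrac12+\gamma. \tag{2}
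$$

**Definition 2.** Fix $\varepsilon\in(0,I)$. The *sample complexity* $N_\lambda(\mathcal H)$ is the least $N\ge1$ such that, for each $n\ge N$, some Bayesian model used at inverse temperature $\lambda$ has $B_n\le H+\varepsilon$ on all instances of $\mathcal H$.

### 2.3 The representation dimension

**Definition 3.** For finite $\mathcal X$, let $\operatorname{Rep}(\mathcal H)$ be the least $R$ for which some distribution $\mu$ on $\{\pm1\}^{\mathcal X}$ satisfies

$$
\mu\{f:P(f\ne h)\le\tfrac14\}\ge e^{-R}\quad\text{for all instances }(h,P)\text{ of }\mathcal H .
$$

Up to an additive constant, this is the representation dimension of Beimel et al. (2019). They show that it equals, up to constant factors, the sample complexity of PAC learning $\mathcal H$ with pure differential privacy, for constant privacy, accuracy and confidence parameters. We use this fact only to interpret our results.

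## 3 Bayesian prediction needs nearly as much data as private learning

> **Section Overview.** Proposition 1 shows that a model with moderate loss at a single sample size must, in effect, hold substantial prior mass near the truth. Theorem 2 turns this into a trade-off. Theorem 3 characterizes the sample complexity of Bayesian prediction.

Throughout, $\Lambda=\max\{\lambda,1\}$. All proofs are in the Appendix.

When the prior is proper and the likelihood is bounded below, the posterior has bounded density with respect to the prior. For general models no such bound exists. The likelihood may vanish, and the model may suffer arbitrarily large losses on its first $n-1$ examples and still predict well after $n$. The prior itself may then have almost no mass near the truth.

We handle this by keeping the sample size equal to $n$. We start from $n$ noisy labels of one input $x_0$ and replace them, one at a time, by real examples.

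**Proposition 1.** *Let $\gamma\in(0,\frac14]$, $M\ge1$, $\lambda>0$ and $n\ge n_0(\gamma):=32\gamma^{-1}\ln(6/\gamma)$. For every Bayesian model and every $x_0\in\mathcal X$, there is a probability distribution $\mu$ on $\Theta$ with the following property. Suppose that $A_n\ge\frac12+\gamma$ and $B_n\le M$ on the instances $(h,(1-s)\delta_{x_0}+sP)$ for all $s\in[0,1]$. Then, with $f_\theta(x)=2q(1\mid x,\theta)-1$,*

$$
\mu\{\theta:\langle h,f_\theta\rangle_P\ge\gamma\}\ \ge\ \exp\!\big(-C\gamma^{-3}\Lambda M\,n\ln n\big).
$$

The distribution $\mu$ does not depend on $(h,P)$, so it can be boosted into a representation of the class.

**Theorem 2.** *Let $\mathcal X$ be finite, and let $\gamma,M,\lambda,n$ be as in Proposition 1. If some Bayesian model has $A_n\ge\frac12+\gamma$ and $B_n\le M$ on all instances of $\mathcal H$, then*

$$
\Lambda\cdot M\cdot n\ln n\ \ge\ c_\gamma\operatorname{Rep}(\mathcal H).
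$$

*If the prior is proper and $q\ge e^{-M}$ everywhere, the conclusion holds for all $n\ge1$ without the factor $\ln n$.*

**Theorem 3.** *Let $\mathcal H$ be any class on a finite domain. For every $\lambda>0$,*

$$
N_\lambda(\mathcal H)\ \ge\ c_\varepsilon\,\frac{\operatorname{Rep}(\mathcal H)/\Lambda}{\ln(2+\operatorname{Rep}(\mathcal H)/\Lambda)} .
$$

*For ordinary Bayesian prediction,*

$$
c_\varepsilon\,\frac{\operatorname{Rep}(\mathcal H)}{\ln(2+\operatorname{Rep}(\mathcal H))}\ \le\ N_1(\mathcal H)\ \le\ C_\varepsilon\big(1+\operatorname{Rep}(\mathcal H)\big).
$$

*The upper bound is attained by the correct likelihood and a proper prior that does not depend on $n$.*

**Insight 1.** When $n\ln n$ is much smaller than $\operatorname{Rep}(\mathcal H)$, every Bayesian model fails on some well-specified instance in one of two ways. Either it underfits and is hardly more accurate than a coin, or it is overconfident and its log-loss is at least of order $\operatorname{Rep}(\mathcal H)/(n\ln n)$. Changing the prior or the likelihood can only exchange one failure for the other.

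## 4 Cold posteriors escape the lower bound

> **Section Overview.** Proposition 4 bounds the loss of tempered posteriors. Section 4.1 shows that this bound matches Theorem 3 for threshold networks. Section 4.2 gives a separation for Gaussian inputs.

The next bound is a standard consequence of the variational form of the tempered posterior.

**Proposition 4.** *Let $\mathcal H$ be a finite class or a class of halfspaces, with VC dimension $v\ge1$. Use the correct likelihood and a proper prior $\pi$ on $\mathcal H$. For every instance $(h,P)$ of $\mathcal H$, every $\alpha\ge0$ and every $\lambda>0$,*

$$
B_n-H\ \le\ C\sqrt{\frac vn}+\alpha+\frac1{\lambda n}\ln\frac1{\pi\{f:P(f\ne h)\le\alpha\}} .
$$

*In particular, for finite classes, $N_\lambda(\mathcal H)\le C_\varepsilon(v+\lambda^{-1}\ln|\mathcal H|)$.*

Together with (2) and Theorem 2, this shows that *every* prior with full support on $\mathcal H$ has a nearly maximal CPE when $C_\varepsilon v\le n\le c_\varepsilon\operatorname{Rep}(\mathcal H)$. On some instance its loss exceeds $\ln2-\varepsilon$ at $\lambda=1$. For large $\lambda$, its loss is at most $H+\varepsilon$ on all instances.

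### 4.1 Threshold networks

Let $\mathcal X=\{0,\dots,2^b-1\}^d$. Let $\mathcal H$ consist of the networks with one hidden layer of $k\le2^{\lfloor d/2\rfloor}$ sign units and a sign output unit. These have $W=k(d+2)+1$ real parameters. The case $k=1$ gives the linear classifiers.

**Theorem 5.** *For every $\lambda\ge1$,*

$$
c_\varepsilon\Big(W+\frac{Wbd}{\lambda\ln(Wbd)}\Big)\ \le\ N_\lambda(\mathcal H)\ \le\ C_\varepsilon\Big(W\ln W+\frac{Wbd}{\lambda}\Big).
$$

*The upper bound is attained by the correct likelihood and the uniform prior on $\mathcal H$.*

For example, every Bayesian model needs $\tilde\Omega(d^2)$ examples to learn noisy linear classifiers on $\{0,1\}^d$. By Proposition 4, a posterior at temperature $1/d$ needs $O(d)$.

Letting $b\to\infty$ gives a statement about real inputs. For thresholds on $\mathbb R$, every sequence of Bayesian models satisfies $\liminf_n\sup_{h,P}B_n\ge\ln2$. In the worst case, no sample size lifts such a model above a coin flip by a fixed margin.

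**Insight 2.** Up to logarithms, the optimal sample complexity of these networks is proportional to the temperature until $T\approx1/(bd)$, the reciprocal of the number of bits in an input. Further cooling does not help.

**Insight 3.** For the correct likelihood, (1) leaves the prior unchanged and lowers the assumed noise rate to $1/(1+3^\lambda)$. The resulting Bayesian model has the cold posterior and its sample efficiency, but its log-loss can be of order $\lambda$. Theorem 2 shows that, up to logarithms, no Bayesian model avoids this exchange for $\lambda\le bd$. The cold predictor gains by using one likelihood for inference and another for prediction.

### 4.2 Gaussian inputs

The hard instances behind Theorem 5 are combinatorial, but ill-conditioning alone produces a separation. Let $\mathcal F$ contain the instances in which $h=\operatorname{sign}\langle w,\cdot\rangle$ on $\mathbb R^d$, with $w\ne0$, and $P$ is a centred Gaussian whose covariance has condition number at most $\kappa$. Let $\mathcal F^+$ also allow mixing $P$ with a point mass at the origin.

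**Theorem 6.** *Let $d\ge6$, $\kappa\ge C_\varepsilon$ and $\lambda\ge1$.*

1. *The correct likelihood with the prior $w\sim\mathcal N(0,\mathrm{Id})$ has $B_n\le H+\varepsilon$ on $\mathcal F^+$ whenever $n\ge C_\varepsilon\,d\,(1+\lambda^{-1}\ln\kappa)$.*
2. *If the correct likelihood, with a proper prior on any family of classifiers, has $B_n\le H+\varepsilon$ on $\mathcal F$, then $n\ge c_\varepsilon\,d\,\lambda^{-1}\ln\kappa$.*
3. *If any Bayesian model has $B_n\le H+\varepsilon$ on $\mathcal F^+$ and $n\ge C_\varepsilon$, then $n\ln n\ge c_\varepsilon\,d\,\lambda^{-1}\ln\kappa$.*

**Insight 4.** In this problem the isotropic Gaussian prior is already optimal among proper priors at $\lambda=1$, up to a constant factor. Cooling it to $T=1/\ln\kappa$ still saves a factor of order $\ln\kappa$ in data.

## 5 Every amount of cooling can beat every Bayesian model

> **Section Overview.** The preceding separations need a large $\lambda$. Theorem 7 gives one for each $\lambda>1$, with no logarithmic loss. Section 5.1 relates the results to earlier work.

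Consider $N$ sparse features, $\mathcal X=\{-1,0,1\}^N$, and the likelihoods

$$
p(y\mid x,j)=\tfrac12+\tfrac14\,yx_j,\qquad j=1,\dots,N.
$$

This is logistic regression with a single nonzero weight. Under $P_0$, the coordinates are independent and symmetric, and each is nonzero with probability $r$. Let $P_j$ be $P_0$ conditioned on $x_j\ne0$. The distribution $\nu_j$ draws $X\sim P_j$ and $Y\sim p(\cdot\mid X,j)$.

**Theorem 7.** *For every $\lambda>1$ and $\eta\in(0,1)$, there are $r,\beta\in(0,1)$ such that the following holds for all large $n$, with $N=\lceil e^{In}\rceil$.*

1. *The uniform prior with likelihood $p$, used at inverse temperature $\lambda$, satisfies for every $j$*
$$
\sum_{t=0}^{n-1}\big(B_t(\nu_j)-H\big)\le\Big(\frac1\lambda+\eta\Big)In .
$$
2. *Every Bayesian model, used at inverse temperature $1$, satisfies*
$$
\frac1N\sum_{j=1}^N\ \sum_{t=\lfloor\beta n\rfloor}^{n-1}\big(B_t(\nu_j)-H\big)\ge(1-\eta)In .
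$$

*Part 2 also holds for a data-informed prior that is built in any way from the first $\lfloor\beta n\rfloor$ examples and then updated by Bayes' rule.*

**Insight 5.** Draw $j$ uniformly. Then the prior is the true law of the parameter, the likelihood is correct, and inference is exact. The untempered posterior has cumulative excess loss at most $\ln N\approx In$, so it is essentially the best Bayesian model. Cooling still improves it by a factor close to $\lambda$. The only false assumption is that the parameter is independent of the inputs, and every model in Definition 1 shares it.

### 5.1 Related work

Zeno et al. (2021) proposed that input-dependence of the appropriate prior is a source of the CPE. Our results quantify what ignoring this dependence costs, over all priors and likelihoods. The restriction is essential to the lower bounds. If the prior may depend on $P$, then $O_\varepsilon(v)$ examples suffice at $\lambda=1$ (Appendix A.1.3).

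Posterior sampling with a bounded log-likelihood is differentially private (Dimitrakakis et al., 2014; Wang et al., 2015). The last sentence of Theorem 2 is essentially this fact combined with Beimel et al. (2019). General Bayesian models are not private, and Proposition 1 is the new step that covers them. Livni and Moran (2020) and Moran et al. (2023) study learners that are *required* to stay close to a prior. We derive such closeness from the test loss at one sample size.

For sequences over a finite alphabet, without covariates, Ryabko (2018) shows that some prior matches the cumulative loss of any predictor within $O(\log n)$. Theorem 7 shows that the analogue for conditional models fails by a linear margin. The negative results of Grünwald and Langford (2007) and Ryabko (2016) use data from outside the model, whereas ours are well specified. Robins and Ritov (1997) give a well-specified failure of Bayesian methods that ignore the design, for a different estimation problem.

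## 6 Conclusions and limitations

Exact Bayesian prediction with an input-independent prior has, up to a logarithm, the sample complexity of pure private learning. Cold posteriors have that of ordinary PAC learning. Where the two differ substantially, cooling provides something that no prior or likelihood can.

The lower bounds concern unknown input distributions and log-loss averaged over training sets. They do not apply to input-dependent priors or to joint models of inputs and labels. We do not claim that this mechanism explains the CPE on any particular benchmark. Whether the logarithm in Theorem 3 can be removed for unbounded likelihoods remains open.

## A Appendix

### A.1 Proofs for Section 3

#### A.1.1 Proof of Proposition 1

Up to order, there are $n+1$ samples of size $n$ whose inputs all equal $x_0$. Let $\mu$ be the average of $\rho_D$ over those for which the posterior is defined. If there are none, the hypothesis never holds and $\mu$ is arbitrary.

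Fix $(h,P)$ as in the statement. Put

$$
\nu_s=(1-s)\nu_{h,\delta_{x_0}}+s\,\nu_{h,P},\qquad G=\{\theta:\langle h,f_\theta\rangle_P\ge\gamma\}.
$$

Draw independent $S_1,\dots,S_n\sim\nu_0$ and $T_1,\dots,T_n\sim\nu_1$, and form the hybrid samples

$$
D^k=(T_1,\dots,T_k,S_{k+1},\dots,S_n),\qquad 0\le k\le n .
$$

If $K\sim\operatorname{Bin}(n,s)$ is independent of these, then $D^K$ is, up to order, a sample from $\nu_s^n$. Every sample below has a law that is absolutely continuous with respect to $\nu_{1/2}^n$. Since $B_n(\nu_{1/2})<\infty$, all posteriors below are almost surely defined.

We use one inequality twice. If $D'$ arises from $D$ by replacing one example with $(x,y)$, then

$$
Z(D')\ \ge\ Z(D)\int q(y\mid x,\theta)^\lambda\,d\rho_D\ \ge\ Z(D)\,\hat p(y\mid x,D)^\Lambda. \tag{3}
$$

The first step holds because the removed likelihood factor is at most one. The second is Jensen's inequality if $\lambda\ge1$, and follows from $q^\lambda\ge q$ if $\lambda<1$.

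**Step 1: the total loss along the hybrids.** For $0\le k<n$, let $\ell_k\ge0$ be the log-loss of $\hat p(\cdot\mid\cdot,D^k)$ on $T_{k+1}$, and let $L=\sum_k\ell_k$. A test point from $\nu_s$ comes from $\nu_1$ with probability $s$, and losses are nonnegative. Hence

$$
\sum_{k<n}\binom nk s^k(1-s)^{n-k}\,\mathbb E\ell_k\le\frac Ms .
$$

Integrate over $s\in[s_0,1]$, where $s_0=1/(n+1)$. For every $k$,

$$
\int_{s_0}^1\binom nk s^k(1-s)^{n-k}\,ds=\frac{\mathbb P(\operatorname{Bin}(n+1,s_0)\le k)}{n+1}\ge\frac{(1-s_0)^{n+1}}{n+1}\ge\frac1{4(n+1)} .
$$

Therefore $\mathbb EL\le4M(n+1)\ln(n+1)$. With $L_0=8\gamma^{-1}M(n+1)\ln(n+1)$, Markov's inequality gives

$$
\mathbb P(L>L_0)\le\gamma/2. \tag{4}
$$

Applying (3) along the hybrids also gives

$$
Z(D^k)\ge e^{-\Lambda L}Z(D^0)\quad\text{for all }k. \tag{5}
$$

**Step 2: the posterior charges $G$.** From now on, let $s=1-\gamma$ and $D=D^K$. Given all the other variables, draw $\theta\sim\rho_D$. Since $\mathbb E[Y\mid X]=h(X)/2$,

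$$
\tfrac12+\gamma\le A_n(\nu_s)=\tfrac12+\tfrac14\,\mathbb E\big[\gamma\,h(x_0)f_\theta(x_0)+(1-\gamma)\langle h,f_\theta\rangle_P\big].
$$

Thus $\mathbb E\langle h,f_\theta\rangle_P\ge3\gamma$. The correlation is at most one, so

$$
\mathbb P(\theta\in G)\ge2\gamma. \tag{6}
$$

**Step 3: the posterior avoids likelihoods that are extreme at $x_0$.** Put $u=600M/\gamma^3$ and $\tau=\gamma e^{-u}/24$, and let

$$
E=\{\theta:q(y\mid x_0,\theta)^\lambda\ge\tau^\Lambda\text{ for both labels }y\}.
$$

We claim that

$$
\mathbb P(\theta\notin E)\le\gamma. \tag{7}
$$

Fix $y$. Let $a$ and $a'$ count the labels $y$ and $-y$ among $S_{K+1},\dots,S_n$. The triple $(K,a,a')$ is multinomial and independent of $T_1,\dots,T_n$. The mean of $a$ is at least $\gamma n/4$, so the Chernoff bound gives

$$
\mathbb P(a<\gamma n/8)\le e^{-\gamma n/32}\le\gamma/6 .
$$

When $a\ge\gamma n/8$, let $D'$ be $D$ with one of these $a$ labels flipped. The multinomial probability of $(k,a,a')$ is at most $3(a'+1)/a\le24/\gamma$ times that of $(k,a-1,a'+1)$. Also, the test point $(x_0,y)$ has $\nu_s$-probability at least $\gamma/4$, so $\mathbb E[-\ln\hat p(y\mid x_0,D)]\le4M/\gamma$. Consequently,

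$$
\mathbb P\big(a\ge\tfrac{\gamma n}8,\ \hat p(y\mid x_0,D')<e^{-u}\big)\le\frac{24}\gamma\,\mathbb P\big(\hat p(y\mid x_0,D)<e^{-u}\big)\le\frac{96M}{\gamma^2u}\le\frac\gamma6 .
$$

Suppose that neither of these two exceptional events occurs. Write $o(\theta)=q(-y\mid x_0,\theta)/q(y\mid x_0,\theta)$. Inequality (3), with $D$ and $D'$ exchanged, gives

$$
\int o^\lambda\,d\rho_D\le\frac{Z(D')}{Z(D)}\le e^{\Lambda u}.
$$

Since $q(y\mid x_0,\theta)^{-\lambda}=(1+o)^\lambda\le2^\lambda(1+o^\lambda)$, we get

$$
\int q(y\mid x_0,\theta)^{-\lambda}\,d\rho_D\le(4e^u)^\Lambda .
$$

By Markov's inequality,

$$
\rho_D\{q(y\mid x_0,\theta)^\lambda<\tau^\Lambda\}\le(4\tau e^u)^\Lambda\le\gamma/6 .
$$

Adding the three contributions for each of the two labels proves (7).

**Step 4: change of measure.** On $E$ we have $q(D^0\mid\theta)^\lambda\ge\tau^{\Lambda n}\ge\tau^{\Lambda n}q(D\mid\theta)^\lambda$. With (5), this gives

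$$
\rho_{D^0}(G)\ge\tau^{\Lambda n}e^{-\Lambda L}\rho_D(G\cap E).
$$

By (4), (6) and (7), the event $\{\theta\in G\cap E,\ L\le L_0\}$ has probability at least $\gamma/2$. Taking expectations,

$$
(n+1)\,\mu(G)\ \ge\ \mathbb E\,\rho_{D^0}(G)\ \ge\ \frac\gamma2\,\tau^{\Lambda n}e^{-\Lambda L_0}.
$$

Substituting $\tau$ and $L_0$ finishes the proof. ∎

#### A.1.2 Proof of Theorem 2

We use the boosting potential of Freund and Schapire (1997). Boosting was applied to representations by Beimel et al. (2019).

**Lemma A.1.** *Let $\mu$ be a distribution on functions $f:\mathcal X\to[-1,1]$ such that $\mu\{\langle h,f\rangle_P\ge\gamma\}\ge e^{-R}$ for all instances of $\mathcal H$. For $\alpha\in(0,1)$, put $m=\lceil2\gamma^{-2}\ln(1/\alpha)\rceil$ and draw $f_1,\dots,f_m$ independently from $\mu$. Then, for every instance, $g=\operatorname{sign}(f_1+\dots+f_m)$ satisfies $P(g\ne h)\le\alpha$ with probability at least $e^{-mR}$.*

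*Proof.* Let $\phi_t=\exp(-\gamma h\sum_{i\le t}f_i)$, and let $P_t$ be $P$ reweighted by $\phi_t$ and normalized. Given $f_1,\dots,f_t$, the event $\langle h,f_{t+1}\rangle_{P_t}\ge\gamma$ has probability at least $e^{-R}$. On this event, Hoeffding's lemma gives $\mathbb E_P\phi_{t+1}\le e^{-\gamma^2/2}\,\mathbb E_P\phi_t$. If all $m$ events occur, then $P(g\ne h)\le\mathbb E_P\phi_m\le\alpha$. ∎

The first claim of Theorem 2 follows from Proposition 1 and Lemma A.1 with $\alpha=1/4$.

For the second claim, a proper prior and $q\ge e^{-M}$ imply $\rho_D\le e^{\lambda Mn}\pi$. The calculation in Step 2, with $s=1$, gives $\mathbb E\rho_D(G)\ge3\gamma$. Hence

$$
\pi(G)\ge3\gamma\,e^{-\lambda Mn}, \tag{8}
$$

and Lemma A.1 applies again. Inequality (8) uses only the accuracy on $(h,P)$ itself. ∎

#### A.1.3 Proof of Theorem 3

**Lower bound.** Take $\gamma=(I-\varepsilon)/2$, $M=1$ and $n=\max\{N_\lambda,\lceil n_0(\gamma)\rceil\}$. By (2) and Theorem 2, $n\ln n\ge c_\varepsilon\operatorname{Rep}(\mathcal H)/\Lambda$. Since $n\le C_\varepsilon N_\lambda$, the bound follows.

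**Upper bound.** We follow the testing argument of Schwartz (1965). A single test suffices here. Write $\Delta(f)=P(f\ne h)$, and let $\hat e(f)$ be the training error rate. The true error rate of $f$ is $\frac14+\frac12\Delta(f)$, and its log-loss is $H+\frac{\ln3}2\Delta(f)$. By Jensen's inequality, at any temperature,

$$
B_n-H\le\frac{\ln3}2\,\mathbb E\int\Delta\,d\rho_D. \tag{9}
$$

Put $t=\varepsilon/4$ and $\alpha=t^3/20$. Lemma A.1, with $\gamma=1/2$, gives a prior such that $\pi\{\Delta\le\alpha\}\ge e^{-R}$ on all instances, where $R=\lceil8\ln(1/\alpha)\rceil\operatorname{Rep}(\mathcal H)$.

Let $F$ be the event $\hat e(h)\le\frac14+\frac t4$. By Hoeffding's inequality, $F^c$ has probability at most $e^{-nt^2/8}$ under $\nu_{h,P}^n$. The same bound holds for $F$ under $\nu_{f,P}^n$ whenever $\Delta(f)>t$. Therefore

$$
\mathbb E\Big[\mathbf 1_F\int_{\Delta>t}\frac{p(D\mid f)}{p(D\mid h)}\,d\pi\Big]\le e^{-nt^2/8}.
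$$

Let $\bar m$ be the number of training inputs on which $f\ne h$, averaged over $f\sim\pi(\cdot\mid\Delta\le\alpha)$. By Markov's inequality, $\bar m\le\alpha n/t$ with probability at least $1-t$. In that case Jensen's inequality gives

$$
\int\frac{p(D\mid f)}{p(D\mid h)}\,d\pi\ge e^{-R}3^{-\bar m}\ge e^{-R-nt^2/16}.
$$

Thus $\mathbb E\rho_D\{\Delta>t\}\le t+2e^{R-nt^2/16}$. For $n\ge16t^{-2}(R+\ln(1/t))$, inequality (9) gives $B_n-H\le4t=\varepsilon$. ∎

This argument uses only the prior mass of $\{\Delta\le\alpha\}$. If the prior may depend on $P$, take it uniform on a minimal $\alpha$-cover of $\mathcal H$ in the distance $P(f\ne g)$. Such a cover has at most $(C/\alpha)^v$ elements (Haussler, 1995). This proves the remark in Section 5.1.

### A.2 Proofs for Section 4

#### A.2.1 Proof of Proposition 4

The posterior $\rho_D$ minimizes

$$
\ln3\int\hat e\,d\rho+\frac{\operatorname{KL}(\rho\|\pi)}{\lambda n}.
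$$

Comparing it with $\pi(\cdot\mid\Delta\le\alpha)$ and taking expectations gives

$$
\ln3\cdot\mathbb E\int\hat e\,d\rho_D\le\ln3\Big(\frac14+\frac\alpha2\Big)+\frac1{\lambda n}\ln\frac1{\pi\{\Delta\le\alpha\}} .
$$

The expected supremum over $\mathcal H$ of the difference between true and training error rates is at most $C\sqrt{v/n}$ (Devroye and Lugosi, 2001). Now apply (9). For the last claim, take $\pi$ uniform and $\alpha=0$. ∎

#### A.2.2 Proof of Theorem 5

**Upper bound.** By Sauer's lemma, a unit with $l$ parameters realizes at most $(m+1)^l$ patterns on $m$ points. The network therefore realizes at most $(m+1)^W$ patterns. This gives $v\le CW\ln W$ and $\ln|\mathcal H|\le2Wbd$. Apply Proposition 4.

**Lower bound.** A complete binary tree with inputs at its internal nodes is *shattered* if the labels along every root-to-leaf path are realized by some member of the class. We use two known facts and include their short proofs.

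*A shattered tree of depth $l$ implies $\operatorname{Rep}(\mathcal H)\ge l/8$* (cf. Feldman and Xiao, 2015). Choose a path uniformly. Let $h$ realize it, and let $P$ be uniform on its $l$ inputs. The mistakes of any fixed $f$ along the path are independent fair coins. So $P(f\ne h)\le\frac14$ has probability at most $e^{-l/8}$. Averaging over $f\sim\mu$ proves the claim.

*Halfspaces on $\{0,\dots,2^b-1\}^m$ shatter a tree of depth $b(1+\binom m2)\ge bm^2/4$* (cf. Maass and Turán, 1994). Set $w_1=1$. Binary search for the bias along the first axis gives depth $b$.

Now suppose that, at a leaf, the bias and $w_1,\dots,w_j$ are fixed, with $\sum_{i\le j}w_ix_i$ injective on the $j$-dimensional grid. This sum orders the $2^{bj}$ points that have $x_{j+1}=1$ and all later coordinates zero. Each cut of the order is realized by an open interval of values of $w_{j+1}$, and earlier labels are unaffected. Append a binary search of depth $bj$. At each new leaf, choose $w_{j+1}$ generically so that injectivity persists. Summing over $j<m$ proves the claim.

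For the network, use binary values of the first $\lfloor d/2\rfloor$ coordinates to index $k$ disjoint copies of the grid of dimension $m=\lceil d/2\rceil$. Hidden unit $i$ can compute any halfspace on copy $i$ and output $-1$ on the other copies. To arrange this, subtract a large multiple of the Hamming distance to index $i$, which is affine on binary inputs. Let the output unit compute OR. Concatenating the $k$ trees gives $\operatorname{Rep}(\mathcal H)\ge cWbd$, and Theorem 3 supplies the second term of the lower bound.

The same construction gives $v\ge km\ge cW$. Take $P$ uniform on a shattered set of size $v$, and label the set uniformly at random. Every predictor has average loss at least $\ln2$ on inputs absent from its sample, and at least $H$ on the others. Its average excess loss is therefore at least $I(1-n/v)$. This supplies the first term. ∎

#### A.2.3 Proof of Theorem 6

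**Part 1.** Let $w,w'$ be unit vectors with $\|w-w'\|\le\alpha/\sqrt\kappa$, and let $\Sigma$ be the covariance. Then $\|\Sigma^{1/2}(w-w')\|\le\alpha\|\Sigma^{1/2}w\|$. The two halfspaces therefore disagree with probability at most $\arcsin(\alpha)/\pi\le\alpha$, and they agree at the origin. The direction of a standard Gaussian vector falls in this cap with probability at least $(\alpha/(3\sqrt\kappa))^d$. Apply Proposition 4 with $\alpha=\varepsilon/3$.

**Parts 2 and 3.** We use a near-orthogonality argument familiar from statistical query lower bounds (Blum et al., 1994; Diakonikolas et al., 2017). Put $\gamma=(I-\varepsilon)/2$ and $\sigma=\kappa^{-1/2}$. For a unit vector $w$, let

$$
h_w=\operatorname{sign}\langle w,\cdot\rangle,\qquad P_w=\mathcal N\big(0,\mathrm{Id}-(1-\sigma^2)ww^\top\big).
$$

We claim that, for every $f:\mathbb R^d\to[-1,1]$ and uniformly random $w$,

$$
\mathbb P\big(\langle h_w,f\rangle_{P_w}\ge\gamma\big)\le\sigma^{d/6}. \tag{10}
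$$

Let $Q=\mathcal N(0,\mathrm{Id})$ and $g_w=h_w\,dP_w/dQ$. Then $\langle h_w,f\rangle_{P_w}=\langle g_w,f\rangle_Q$. Since $dP_w/dQ\le1/\sigma$, we have $\langle g_w,g_w\rangle_Q\le1/\sigma$.

Suppose that $z=\langle w,w'\rangle$ satisfies $1-z^2\ge\sigma$. Let $U,V$ be independent standard normal variables. Inserting the bivariate normal density and symmetrizing over signs gives

$$
\langle g_w,g_{w'}\rangle_Q=\frac1{\sqrt{1-z^2}}\,\mathbb E\Big[\sinh\Big(\frac{z\sigma^2|UV|}{1-z^2}\Big)\exp\Big(-\frac{z^2\sigma^2(U^2+V^2)}{2(1-z^2)}\Big)\Big].
$$

This is at most $\sigma^{-1/2}\,\mathbb E\sinh(\sigma|UV|)\le C\sqrt\sigma$ when $\sigma\le\frac12$.

Among the directions with correlation at least $\gamma$, take a maximal family $w_1,\dots,w_m$ such that $1-\langle w_i,w_j\rangle^2\ge\sigma$ for $i\ne j$. By Cauchy–Schwarz,

$$
m^2\gamma^2\le\Big\|\sum_ig_{w_i}\Big\|_{L^2(Q)}^2\le\frac m\sigma+Cm^2\sqrt\sigma .
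$$

For $\sigma$ small in terms of $\gamma$, this gives $m\le2/(\sigma\gamma^2)\le\sigma^{-3/2}$.

By maximality, every direction with correlation at least $\gamma$ lies in one of the sets $\{w:1-\langle w,w_i\rangle^2<\sigma\}$. Each of these has probability at most $\sigma^{(d-1)/2}$, because $1-\langle w,w_i\rangle^2$ is $\operatorname{Beta}(\frac{d-1}2,\frac12)$. The total is at most $\sigma^{(d-4)/2}\le\sigma^{d/6}$, which proves (10).

By Fubini's theorem, for every distribution $\mu$ on $\Theta$ there is a $w$ with

$$
\mu\{\langle h_w,f_\theta\rangle_{P_w}\ge\gamma\}\le\kappa^{-d/12}.
$$

By (2), the accuracy assumption holds in both parts. Comparing with (8), for $M=\ln4$, proves Part 2. Comparing with Proposition 1, for $x_0=0$ and $M=1$, proves Part 3. ∎

### A.3 Proof for Section 5

Under $\nu_j$, the variable $\ln(1+\frac12YX_j)$ has mean $I$ and variance less than one. For $i\ne j$, the coordinate $X_i$ is independent of $Y$, and

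$$
\mathbb E\ln(1+\tfrac12YX_i)=\tfrac r2\ln\tfrac34\ge-r,\qquad\mathbb E(1+\tfrac12YX_i)^\lambda\le e^{r2^\lambda}.
$$

**Part 1.** After $t$ examples, the posterior weight $u_i$ of feature $i$ is proportional to $V_i=\prod_{s\le t}(1+\frac12Y_sX_{s,i})^\lambda$. Concavity of the logarithm gives

$$
B_t(\nu_j)-H\le(I+r)\,\mathbb E[1-u_j].
$$

By Chebyshev's inequality, $\ln V_j\ge\lambda(tI-rn)$ except with probability at most $1/(r^2n)$. Moreover, $\mathbb E\sum_{i\ne j}V_i\le e^{In+r2^\lambda n}$. For $(1/\lambda+\eta/2)n\le t<n$, it follows that

$$
\mathbb E[1-u_j]\le\frac1{r^2n}+\exp\!\big(n(r2^\lambda+\lambda r-\lambda\eta I/2)\big).
$$

Choose $r$ so small that the exponent is negative. The sum over $t<n$ is then at most $(I+r)(1/\lambda+\eta/2)n+O(1)$. For small $r$ and large $n$, this is at most $(1/\lambda+\eta)In$.

**Part 2.** We may assume that all losses in the sum are finite. Put $a=\lfloor\beta n\rfloor$ and $m=n-a$. Let $\rho$ be the distribution on $\Theta$ held after $a$ examples, defined arbitrarily on samples where it does not exist. We use only that $\rho$ is a function of those examples.

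Define

$$
c_j(\theta)=\mathbb E_{\nu_j}[Yf_\theta(X)]=\frac1{2r}\,\mathbb E_{P_0}[X_jf_\theta(X)],\qquad G_j=\{\theta:c_j(\theta)>r\}.
$$

The functions $x_j/\sqrt r$ are orthonormal under $P_0$. Bessel's inequality gives $\sum_jc_j(\theta)^2\le1/(4r)$, so each $\theta$ lies in at most $r^{-3}$ of the sets $G_j$. Each $\nu_j$ has density at most $2/r$ with respect to $P_0$ with uniform labels. Writing $\mathbb E_j$ for expectation under $\nu_j$, we obtain

$$
\frac1N\sum_j\mathbb E_j\,\rho(G_j)\le\frac{(2/r)^a}{r^3N}=:g. \tag{11}
$$

Fix $j$, and let $D'$ consist of the last $m$ examples. Set

$$
U=\int_{G_j}\frac{q(D'\mid\theta)}{p(D'\mid j)}\,d\rho,\qquad V=2^m\int_{G_j^c}q(D'\mid\theta)\,d\rho,\qquad J=\ln\big(2^mp(D'\mid j)\big).
$$

Then $\mathbb E_jU=\mathbb E_j\rho(G_j)$, $\mathbb E_jV\le(1+r)^m$ and $\mathbb E_j|J-mI|\le\sqrt n$.

At inverse temperature one, the successive predictive probabilities multiply to the marginal likelihood. Hence

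$$
\begin{aligned}
\sum_{t=a}^{n-1}\big(B_t(\nu_j)-H\big)&=-\mathbb E_j\ln(U+Ve^{-J})\\
&\ge-\mathbb E_j|J-mI|-\mathbb E_j\ln(U+Ve^{-mI})\\
&\ge-\sqrt n-\ln\big(\mathbb E_j\rho(G_j)+e^{-m(I-r)}\big).
\end{aligned}
$$

Average over $j$, and apply Jensen's inequality and (11). The average is at least $-\sqrt n-\ln(g+e^{-m(I-r)})$, which is at least

$$
\min\big\{In-a\ln(2/r)-3\ln(1/r),\ (n-a)(I-r)\big\}-\sqrt n-\ln2 .
$$

Choose first $r$ and then $\beta$ small enough. For large $n$, this is at least $(1-\eta)In$. ∎
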